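\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{problem}{\bf Problem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{thm}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{remark}{\bf Remark}
\newcommand{\col}{\operatorname{col}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\sY}{\mathsf{Y}}
\allowdisplaybreaks

\begin{document}
\title{Safe reinforcement learning in stochastic pursuit-evasion games with hidden disturbances: a threshold between polylogarithmic and linear regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A pursuer that learns among obstacles should be safe from the start and should approach the performance of the best safe strategy. An unmeasured disturbance threatens both aims, since it also falsifies the data. This paper determines what can be achieved over $K$ episodes of a nonlinear finite-horizon game with closed safety and capture sets, in which the evader and the obstacles move adversarially within known bounds. The pursuer's input is unbounded, and its quadratic weight is proportional to the inverse noise covariance. Brownian noise, an unknown linearly parametrized drift and a disturbance of unknown bound all enter through the input channel.

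If the game with known drift has finite value, the constraints can be met almost surely in every episode. When the disturbance is charged at an attenuation level $\gamma>1$, we find the exact limit of the minimax regret per episode. The formula gives a threshold, with regret $O(\log^2K)$ on one side and of order $K$ on the other. A single obstacle suffices to produce both regimes. Without the disturbance, the regret is $O(\log^3K)$ with no excitation condition. The results concern regret, and no computational efficiency is claimed.
\end{abstract}

\section{Introduction}
Pursuit-evasion (PE) among obstacles is a demanding test of safe reinforcement learning (RL), because an opponent can exploit any error of the learner. A common design learns a nominal strategy and enforces the constraints through barrier functions \cite{kokolakis,cohen}. Wang, Zhang, Xu, Wang and Guay \cite{source} extended this design to moving obstacles, constraints of mixed relative degree and a matched disturbance of unknown bound. They prove safety under a Gram matrix condition and ultimate boundedness under a rank condition on the data. The strategy being learned is that of the unconstrained, undisturbed game, so their analysis does not compare the pursuer with the best safe and robust strategy.

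Regret provides such a comparison. For safe learning of linear systems, square-root rates are known with constraints that hold with high probability \cite{schiffer,hutchinson}. Faster rates are known without hard constraints. For nonlinear systems, \cite{matni} obtains polylogarithmic regret when the optimal policy is persistently exciting, and logarithmic rates for diffusions are studied in \cite{szpruch,blanchet}. In discrete time, optimism gives polylogarithmic regret for entropy-regularized RL \cite{zhao} and for games in which both players are regularized \cite{nayak}. Almost sure safety is characterized in \cite{halder} for a known, uniformly elliptic diffusion without an opponent.

The setting of \cite{source} has a further difficulty once the dynamics are uncertain. The disturbance enters where the unknown dynamics do, so it can make one model look like another. Minimax adaptive control \cite{didinsky,rantzer} studies this effect by asking for a finite $L_2$ gain. We ask for more: \emph{can a pursuer that is always safe learn to attain the value of the constrained game, while a hidden disturbance corrupts its data?}

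This paper answers the question for a stochastic, episodic version of the game. The contributions are the following.
\begin{enumerate}
\item We give a necessary and sufficient condition for the constrained game to have finite value, and construct an optimal strategy. It remains almost surely safe under every parameter error and every disturbance of bounded energy. No condition on relative degrees, Gram matrices or smoothness of the constraints is needed (Theorem \ref{thm:game}).
\item We express the limiting minimax regret per episode through a one-episode game with an averaged drift and a variance bonus. This yields a threshold between $O(\log^2K)$ and linear regret (Theorem \ref{thm:robust}), which is our main result. The linear coefficient decays faster than any power of $\gamma$, and under an excitation condition it vanishes for large $\gamma$ (Proposition \ref{prop:size}).
\item In the absence of the disturbance, we obtain regret $O(\log^3K)$ against every evader and obstacle motion, with no excitation condition (Theorem \ref{thm:clean}).
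\end{enumerate}

Several tools are borrowed. The logarithmic transformation goes back to Fleming \cite{fleming} and was used for games in \cite{dvijotham}. Safety by conditioning is Doob's transform, as in \cite{halder}. The pathwise recovery of a feedback comes from the theory of second-order backward equations \cite{soner}. Averaging over models follows Blackwell \cite{blackwell}, and biasing the likelihood toward favorable models follows \cite{kumar,feelgood}. That optimism can give a second-order error is the idea of \cite{zhao,nayak}. Here it must hold in continuous time, with infinite costs and an unregularized opponent.

\emph{\textbf{Notations:}} The Euclidean and Frobenius norms are $|\cdot|$, and $|v|_\Gamma^2=v^\top\Gamma v$. The norm and inner product of $L_2[0,T]$ are $\|\cdot\|$ and $(\cdot,\cdot)$. The quadratic variation of $M$ is $\langle M\rangle$, and $\underline\sigma(\cdot)$ is the least eigenvalue.

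\section{Preliminaries and problem formulation}
\subsection{Martingale inequalities}
Let $M$ be a continuous local martingale with $M_0=0$. We use three standard facts. First, for scalar $M$, the variable $\sY(M)=\sup_t(M_t-\frac12\langle M\rangle_t)$ satisfies
\begin{equation}\label{eq:tail}
\Pr(\sY>s)\le e^{-s},\qquad\text{hence}\qquad \E(\sY-\log K)^+\le 1/K\quad(K\ge1).
\end{equation}
Second, let $M$ be vector valued, $\tau>0$ and $\Gamma=\tau I+\langle M\rangle_T$. Averaging exponential supermartingales against a Gaussian density, as in \cite{abbasi}, gives
\begin{equation}\label{eq:mix}
\E\big[\det(\Gamma/\tau)^{-1/2}\exp\big(\tfrac12|M_T|_{\Gamma^{-1}}^2\big)\big]\le1.
\end{equation}
Third, let $\E'$ be the expectation under the measure with density $\exp(M_T-\frac12\langle M\rangle_T)$, where $\langle M\rangle_T\le\rho^2$. For $0\le F\le1$ and $s>1$, H\"older's inequality gives $\E'F\le(\E F)^{1/s}e^{\rho^2/(2(s-1))}$. Optimizing $s$ and exchanging the two measures yields
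\begin{equation}\label{eq:holder}
\big|\sqrt{-2\log\E'F}-\sqrt{-2\log\E F}\big|\le\rho ,
\end{equation}
unless both expectations vanish.

\subsection{The constrained pursuit-evasion game}
An episode lasts for time $T$ and starts from a fixed state $x_0$. The pursuer obeys
\begin{equation}\label{eq:pursuer}
\mathrm dz_p=f_p(z_p)\,\mathrm dt+g_p(z_p)\,\mathrm dw,\qquad
\mathrm dw=\big(u+\Phi(x)\theta+d\big)\mathrm dt+\mathrm dB .
\end{equation}
Here $u\in\mathbb R^p$ is its input, $\theta\in\mathbb R^q$ is unknown, $d$ is the disturbance and $B$ is a standard Brownian motion. The evader and the obstacles form one opponent,
\[
\dot z_o=f_o(z_o,\nu),\qquad \nu\in\mathcal U ,
\]
where $\nu$ collects the evader's input and the obstacle velocities. The joint state is $x=\col(z_p,z_o)$. Let $\mathscr C$ be the safe set, $\mathscr T$ the capture set, $\ell(x,\nu)$ the running cost and $\ell_T(x)$ the terminal cost.

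\begin{assumption}\label{as:data}
The maps $f_p,g_p,f_o,\Phi$ are Lipschitz and $\mathcal U$ is compact. The sets $\mathscr C,\mathscr T$ are closed, and $\ell,\ell_T$ are continuous and nonnegative. The map $\Phi$ is bounded and scaled so that $T|\Phi(x)|^2\le1$. The parameter lies in a compact set $\Theta$ of diameter at most $S$, where $S>0$. All these data are known.
\end{assumption}

Since $\mathcal U$ is compact, a negative penalty on the evader's input, as in \cite{source}, fits after adding a constant. Redefine $\ell=+\infty$ outside $\mathscr C$ and $\ell_T=+\infty$ outside $\mathscr T$, and put
\[
L=\int_0^T\ell(x,\nu)\,\mathrm dt+\ell_T(x_T).
\]
A continuous path that leaves a closed set spends positive time outside it. Thus $L<\infty$ exactly when $x_t\in\mathscr C$ for all $t$ and $x_T\in\mathscr T$. We then call the episode \emph{successful}. For $\gamma\in(1,\infty]$, the performance index is
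\begin{equation}\label{eq:J}
J=\E\Big[L+\tfrac12\|u\|^2-\tfrac{\gamma^2}{2}\|d\|^2\Big].
\end{equation}
When $\gamma=\infty$, the index is evaluated only for $d=0$. A linear change of input and a scaling of the cost reduce to this form any positive definite noise covariance with an input weight proportional to its inverse, provided $u$ and $d$ are measured in the same norm.

We use the weak formulation. Let $w$ be the coordinate process under Wiener measure $P$, with its augmented filtration. An \emph{opponent strategy} is a pair of progressively measurable processes $(\nu,d)$ such that $\|d\|$ is bounded by some constant. The pursuer does not know this constant.

A \emph{pursuer strategy} is a Borel causal function of $x$, $w$ and the accumulated cost $\int_0^t\ell\,\mathrm ds$. If $g_p$ has full column rank, then $w=\int g_p^\dagger(\mathrm dz_p-f_p\,\mathrm dt)$ is available from the state. The pursuer observes neither $d$ nor $B$. A \emph{closed-loop law} is a probability $Q\ll P$ under which $\|u\|<\infty$ almost surely and the process $B$ in \eqref{eq:pursuer} is a Brownian motion. By Girsanov's theorem there is at most one. We admit the pursuer strategies for which it always exists.

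Over $K$ episodes, $\theta$ is fixed and both sides may choose their strategies using the earlier episodes. Let $J_k$ be the index of episode $k$, and let $V_\theta$ be the value of one episode when $\theta$ is known. Define
\[
\Reg_K=\sum_{k=1}^KJ_k-KV_\theta,\qquad
\mathcal R_K=\inf_{\text{learner}}\ \sup_{\theta\in\Theta,\ \text{opponent}}\Reg_K .
\]

\begin{problem}
Make every episode successful almost surely, for all $\theta$, $\nu$ and $d$, and determine the growth of $\mathcal R_K$.
\end{problem}

Unlike the problem in \cite{source}, this one has noise, an unknown drift, a known bound on the evader's input, and capture at a finite time.

\section{Solution of the constrained game}
\subsection{Design of the min-max strategy}
Let $\kappa=1/(1-\gamma^{-2})$. For $\vartheta\in\mathbb R^q$, let $P_\vartheta$ and $\E_\vartheta$ refer to the passive pursuer, that is, to \eqref{eq:pursuer} with parameter $\vartheta$ and $u=d=0$. For the system started from $x$ at time $t$, define
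\begin{equation}\label{eq:psi}
\psi_\vartheta(t,x)=\inf_\nu\E_\vartheta\exp\Big(-\frac1\kappa\int_t^T\ell\,\mathrm ds-\frac1\kappa\ell_T(x_T)\Big).
\end{equation}
Put $V_\vartheta=-\kappa\log\psi_\vartheta(0,x_0)$. Theorem \ref{thm:game} shows that this is the value. Along a play, let
\[
\Psi^\vartheta_t=\exp\Big(-\frac1\kappa\int_0^t\ell\,\mathrm ds\Big)\psi_\vartheta(t,x_t),\qquad
V^\vartheta_t=-\kappa\log\Psi^\vartheta_{t+}\ge0 .
\]
One-sided limits are taken along dyadic multiples of $T$, with the conventions $V^\vartheta_{0-}=V_\vartheta$ and $V_T^\vartheta=L$. For a finite ordered set $\cM$ of parameters, let $V^\cM_t=\min_{\vartheta\in\cM}V^\vartheta_t$, and let $\vartheta_t$ be the first minimizer of $V^\vartheta_{t-}$.

The function $\psi_\vartheta$ need not be continuous. The next lemma supplies a substitute for the gradient feedback $\kappa g_p^\top\nabla_{z_p}\log\psi_\vartheta$.

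\begin{lemma}\label{lem:value}
Under Assumption \ref{as:data}, there are Borel causal functions $a^\vartheta$ of the observations with the following property. Put $u^\cM_t=a_t^{\vartheta_t}$. For every $\nu$, on every interval $[0,t]$ on which $V^\cM$ is bounded,
\begin{equation}\label{eq:dV}
\mathrm dV^\cM=\frac1{2\kappa}|u^\cM|^2\mathrm dt-(u^\cM)^\top(\mathrm dw-\Phi\vartheta_t\,\mathrm dt)-\mathrm dA^\cM\qquad P\text{-a.s.},
\end{equation}
where $A^\cM$ is nondecreasing. All jumps of $V^\cM$ are downward. Moreover, $V^\theta_t$ and $V^\vartheta_t$ are finite together, and then
\begin{equation}\label{eq:lip}
\Big|\sqrt{2V^\theta_t}-\sqrt{2V^\vartheta_t}\Big|\le\sqrt\kappa\,|\theta-\vartheta| ,
\end{equation}
also at $t=0-$.
\end{lemma}
\begin{proof}See Appendix \ref{app:lemma}.\end{proof}

The strategy $u^\cM$ follows whichever model is currently the most favorable. The process $A^\cM$ records the opponent's mistakes and the gain from switching models.

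\subsection{Optimality, safety and robustness}
\begin{assumption}\label{as:feasible}
$\inf_\nu P(L<\infty)>0$.
\end{assumption}
In words, the opponent cannot make failure arbitrarily likely for a pursuer driven by noise alone.

\begin{thm}\label{thm:game}
Suppose Assumption \ref{as:data} holds.
\begin{enumerate}
\item[(i)] With $\theta$ known, $\inf\sup J=\sup\inf J=V_\theta$. This number is finite if and only if Assumption \ref{as:feasible} holds, and then $a^\theta$ is optimal.
\item[(ii)] Let Assumption \ref{as:feasible} hold, and let $u=u^\cM$ for any finite nonempty $\cM$. For every true parameter $\theta$ and every $(\nu,d)$, the closed-loop law exists and the episode is successful almost surely. Put
\[
r=d+\Phi(\theta-\vartheta_t),\qquad H_t=V^\cM_t+\tfrac12\int_0^t|u|^2\mathrm ds,\qquad H^*_t=\sup_{0-\le s\le t}H_s .
\]
Then
\begin{align}
\mathrm dH&=-\frac1{2\gamma^2}|u|^2\mathrm dt-u^\top(r\,\mathrm dt+\mathrm dB)-\mathrm dA^\cM,\label{eq:dH}\\
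H_T^*&\le2V^\cM_{0-}+4\|r\|^2+8\,\sY\Big(-\tfrac14\int u^\top\mathrm dB\Big).\label{eq:energy}
\end{align}
\end{enumerate}
\end{thm}
\begin{proof}See Appendix \ref{app:game}.\end{proof}

One feedback therefore serves as min-max strategy and safeguard, and its safety survives the disturbance without a sliding mode term.

\begin{remark}
Assumption \ref{as:feasible} can be checked on the deterministic system when $g_p$ is constant. Suppose a causal input $u^0$ of uniformly bounded energy makes $\dot z_p=f_p+g_pu^0$ successful with a uniform positive margin, against every opponent motion. Consider the measure under which $w-\int u^0\mathrm dt$ is a Brownian motion. By Gronwall's inequality, the episode is successful whenever this motion stays small, and that event has a positive probability independent of $\nu$. Inequality \eqref{eq:holder} transfers the bound to $P$. No independence of the constraint gradients is involved.
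\end{remark}

\section{Safe robust RL for the constrained game}
From now on, $\bar V=\sup_{\vartheta\in\conv\Theta}V_\vartheta$. It is finite under Assumption \ref{as:feasible}, by \eqref{eq:lip}. Let $\Theta_K\subset\Theta$ be an $(S/K)$-net with at most $(3K)^q$ points. The learner's data are the increments of $y=w-\int u\,\mathrm dt$.

\subsection{Learning under a hidden disturbance}
Let $\gamma<\infty$. For a finitely supported probability $\pi$ on $\Theta$, put
\[
\bar\theta=\sum_\vartheta\pi(\vartheta)\vartheta,\qquad
\delta_\vartheta=\Phi(x)(\vartheta-\bar\theta),\qquad
U=\sum_\vartheta\pi(\vartheta)\|\delta_\vartheta\|^2 .
\]
For $\lambda\ge0$, the \emph{averaged game} has the known parameter $\bar\theta$ and the cost $L-\frac\lambda2U$ in place of $L$. It rewards the pursuer for visiting states where the models disagree. Since $|\delta_\vartheta|^2\le S^2/T$, Theorem \ref{thm:game} applies to it after adding $\lambda S^2/(2T)$ to the running cost. Denote its value, without this added constant, by $V_{\pi,\lambda}$, and define
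\begin{equation}\label{eq:Delta}
\Delta(\lambda)=\sup_\pi\Big[V_{\pi,\lambda}-\sum_\vartheta\pi(\vartheta)V_\vartheta\Big],\qquad
\lambda^\star=\inf\{\lambda\ge0:\Delta(\lambda)=0\}\in[0,\infty].
\end{equation}
Point masses show that $\Delta\ge0$. Since $0\le U\le S^2$, the function $\Delta$ is nonincreasing and $(S^2/2)$-Lipschitz. Both $\Delta$ and $\lambda^\star$ depend on $\gamma$ through $\kappa$.

\begin{algorithm}[h]
\caption{Safe robust RL, with parameters $\varepsilon\in(0,1]$ and $\alpha>0$}\label{alg:robust}
\begin{algorithmic}[1]
\For{$k=1,\dots,K$}
\State Set $\pi_k(\vartheta)\propto\exp\big(\alpha\big[\sum_{j<k}s_j(\vartheta)-kV_\vartheta/\gamma^2\big]\big)$ for $\vartheta\in\Theta_K$.
\State Play the optimal strategy of Theorem \ref{thm:game} for the averaged game with $\pi=\pi_k$ and $\lambda=(1-\varepsilon)\gamma^2$.
\State Record the log-likelihoods $s_k(\vartheta)=\int_0^T(\Phi\vartheta)^\top\mathrm dy-\frac12\|\Phi\vartheta\|^2$.
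\EndFor
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:robust}
Suppose Assumptions \ref{as:data} and \ref{as:feasible} hold and $1<\gamma<\infty$. There are constants $c_0,c$, depending only on $(\gamma,S,\bar V)$, such that the following hold for all $K\ge1$.
\begin{enumerate}
\item[(i)] $\mathcal R_K\ge K\Delta(\gamma^2)$.
\item[(ii)] Run Algorithm \ref{alg:robust} with $\alpha=\varepsilon/(8c_0(1+\log K))$. For every $\theta\in\Theta$ and every opponent, all episodes are successful almost surely, and
\[
\Reg_K\le K\Delta\big((1-\varepsilon)\gamma^2\big)+\frac{c\,q}{\varepsilon}\log^2(3K).
\]
\item[(iii)] $\mathcal R_K=K\Delta(\gamma^2)+O(\sqrt K\log K)$. If $\lambda^\star<\gamma^2$, then $\mathcal R_K=O(\log^2K)$. If $\lambda^\star>\gamma^2$, then $\mathcal R_K$ grows linearly.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix \ref{app:robust}.\end{proof}

Neither the algorithm nor the bound uses the size of $d$. The state dimension, the number of obstacles and the geometry of the constraints enter only through $\bar V$ and $\Delta$. The next result bounds $\Delta$.

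\begin{proposition}\label{prop:size}
Under the assumptions of Theorem \ref{thm:robust}, the following hold.
\begin{enumerate}
\item[(i)] For $\lambda\ge\kappa$, with a constant $c_S$ that depends only on $S$,
\[
\Delta(\lambda)\le c_S\,\kappa\,e^{\bar V/\kappa}\exp\Big(-\frac{\log^2(\lambda/\kappa)}{8(S+2)^2}\Big).
\]
In particular, $\Delta(\gamma^2)$ tends to zero faster than any power of $1/\gamma$ as $\gamma\to\infty$.
\item[(ii)] Let $\mu=\inf_{\nu,\,\vartheta\in\conv\Theta}\underline\sigma\big(\E_\vartheta\big[e^{-L}\int_0^T\Phi^\top\Phi\,\mathrm dt\big]\big)$, which does not depend on $\gamma$. If $\mu>0$ and $\gamma^2>1+1/\mu$, then $\lambda^\star<\gamma^2$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix \ref{app:size}.\end{proof}

\subsection{Learning without excitation}
For $\gamma=\infty$ the data can be trusted, and polylogarithmic regret needs no further condition. Fix $\theta_0\in\Theta$ and $\beta=2S+\sqrt{(q+2)\log K}$.

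\begin{algorithm}[h]
\caption{Safe optimistic RL}\label{alg:clean}
\begin{algorithmic}[1]
\For{$k=1,\dots,K$}
\State Set $\Gamma_k=I+\sum_{j<k}G_j$ and $\hat\theta_k=\Gamma_k^{-1}\big(\theta_0+\sum_{j<k}b_j\big)$.
\State Set $\cM_k=\{\vartheta\in\Theta_K:|\vartheta-\hat\theta_k|_{\Gamma_k}\le\beta\}$, or $\cM_k=\Theta_K$ if this set is empty.
\State Play $u^{\cM_k}$, and record $G_k=\int_0^T\Phi^\top\Phi\,\mathrm dt$ and $b_k=\int_0^T\Phi^\top\mathrm dy$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:clean}
Suppose Assumptions \ref{as:data} and \ref{as:feasible} hold and $\gamma=\infty$. Under Algorithm \ref{alg:clean}, all episodes are successful almost surely, even if a disturbance is present. If $d=0$, then for every $\theta\in\Theta$ and every opponent,
\[
\Reg_K\le c\,q\log(2K)\,\big(S^2+q\log(2K)\big)\big(\bar V+S^2+\log(2K)\big),
\]
where $c$ is an absolute constant.
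\end{thm}
\begin{proof}See Appendix \ref{app:clean}.\end{proof}

\section{Example}
A pursuer advances at constant speed and must pass a thin obstacle of half-width $r_o$ at time $T=1$, under an unknown crosswind $\theta\in\Theta=[-b,b]$ with $b>0$. Its lateral position obeys
\[
\mathrm dz=(u+\theta+d)\,\mathrm dt+\mathrm dB,\qquad z_0=0 .
\]
Take $\mathscr C=\mathbb R$, $\mathscr T=\{|z|\ge r_o\}$ and zero state costs on these sets. Here $U$ is the variance of $\pi$, so $V_{\pi,\lambda}=V_{\bar\theta}-\frac\lambda2U$. Hence $\Delta(\lambda)=0$ exactly when $V_\theta+\frac\lambda2\theta^2$ is convex on $\Theta$.

Let $\sigma_\theta^2$ be the variance of a normal variable with mean $\theta$ and variance one, conditioned to lie in $\mathscr T$. Differentiating $V_\theta=-\kappa\log P_\theta(z_1\in\mathscr T)$ twice gives $V_\theta''=\kappa(1-\sigma_\theta^2)$. Thus $\lambda^\star=\kappa(\max_\Theta\sigma_\theta^2-1)^+$. Since $\gamma^2/\kappa=\gamma^2-1$, Theorem \ref{thm:robust} gives
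\[
\mathcal R_K=O(\log^2K)\ \text{ if }\gamma^2>\max_\Theta\sigma_\theta^2,\qquad
\mathcal R_K\asymp K\ \text{ if }\gamma^2<\max_\Theta\sigma_\theta^2 .
\]
By symmetry $\sigma_0^2\ge r_o^2$. An obstacle with $r_o>\gamma$ therefore forces linear regret, however small $b$ is. The disturbance gains more by hiding which side is cheaper than it pays for doing so.

If one side is closed, so that $\mathscr T=\{z\ge r_o\}$, then $\sigma_\theta^2<1$ and the regret is $O(\log^2K)$ for every $\gamma>1$. In this example, it is the choice between two routes that obstructs robust learning.

\section{Conclusion}
For episodic PE games with matched noise and matched uncertainty, safety and capture can be guaranteed throughout learning whenever the known game has finite value. Optimality under a hidden disturbance is governed by the averaged game, which gives the exact long-run regret per episode and a threshold for polylogarithmic regret. We have not determined the best powers of $\log K$, nor the exact order of the regret at $\lambda^\star=\gamma^2$. The algorithms require solving \eqref{eq:psi} over a net of models. Efficient approximations and bounded inputs remain to be studied.

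\appendices
\section{Proof of Lemma \ref{lem:value}}\label{app:lemma}
Fix $\nu$. In Steps 1 and 2 we also fix $\vartheta$ and drop it from $\psi$ and $\Psi$.

\textbf{Step 1: $\Psi$ is a $P_\vartheta$-submartingale.}
The extended costs are nonnegative and lower semicontinuous. They are therefore increasing limits of nonnegative bounded Lipschitz costs. Let $\psi^n$ and $\Psi^n$ be defined with these costs. Since infima commute, $\psi^n\downarrow\psi$.

By the usual stability estimate for Lipschitz equations, the expectation defining $\psi^n(t,x)$ is Lipschitz in $x$, uniformly in the control. In particular, $\psi(t,\cdot)$ is Borel. The same argument gives joint measurability in $\vartheta$ and, for averaged games on a fixed finite set of models, in $\pi$.

We now use the standard dynamic programming argument \cite[Ch.~3]{krylov}. For $s<t$, follow $\nu$ until time $t$. Then use a nearly optimal control, selected according to the cell containing $x_t$ in a fine countable partition. Conditionally on $\mathcal F_s$, this is a control for the problem started at $(s,x_s)$. Hence $\Psi^n_s\le\E_\vartheta[\Psi^n_t\mid\mathcal F_s]$. Bounded convergence gives the same inequality for $\Psi$.

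\textbf{Step 2: the martingale part is observable.}
Let $B^\vartheta=w-\int\Phi\vartheta\,\mathrm dt$. The right limits of $\Psi$ form a bounded c\`adl\`ag submartingale. The Doob--Meyer decomposition and martingale representation \cite{protter} give
\begin{equation}\label{eq:DM}
\Psi_{t+}=\Psi_0+M_t+\tilde A_t,\qquad M_t=\int_0^tZ^\top\mathrm dB^\vartheta,
\end{equation}
with $\tilde A$ nonnegative and nondecreasing. The filtration is continuous, so $\Psi_{t-}\le\Psi_t\le\Psi_{t+}$ almost surely for each $t$. Thus $\Psi-M$ is nondecreasing on the dyadic times.

Let $t_j=jT2^{-n}$. We claim that for each dyadic $t$,
\begin{equation}\label{eq:cov}
\sum_{t_{j+1}\le t}(\Psi_{t_{j+1}}-\Psi_{t_j})(w_{t_{j+1}}-w_{t_j})\longrightarrow\int_0^tZ\,\mathrm ds\qquad\text{a.s.}
\end{equation}
Both $\Psi-M$ and $w-B^\vartheta$ have finite variation, while $w$ and $M$ are continuous. So we may replace $(\Psi,w)$ by $(M,B^\vartheta)$. After stopping, we may also assume that $\|Z\|$ is bounded. Integration by parts writes the difference of the two sides as
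\[
\int_0^t(M_s-M_{\underline s})\,\mathrm dB^\vartheta_s+\int_0^t(B^\vartheta_s-B^\vartheta_{\underline s})\,\mathrm dM_s ,
\]
where $\underline s$ is the last grid point before $s$. The first integral has second moment $O(2^{-n})$. The second has second moment $O(\E_\vartheta\sup_s|B^\vartheta_s-B^\vartheta_{\underline s}|^2)=O(2^{-n/2})$. The Borel--Cantelli lemma proves \eqref{eq:cov}.

The sums in \eqref{eq:cov} are Borel functions of the observations, and these functions do not depend on $\nu$. By Lebesgue's differentiation theorem, for almost every $t$, $Z_t$ is the limit of its averages over the last complete dyadic intervals before $t$. Taking componentwise upper limits thus defines $Z$ causally. Set $a^\vartheta_t=\kappa Z_t/\Psi_{t-}$, and set it to zero where this expression is undefined or infinite.

\textbf{Step 3: several models.}
All $P_\vartheta$ are equivalent to $P$, so \eqref{eq:DM} holds $P$-almost surely for all $\vartheta\in\cM$. For semimartingales $X,Y$, the Meyer--Tanaka formula \cite[Ch.~IV]{protter} states that
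\[
\max(X,Y)-\int\mathbf 1_{\{X_-\ge Y_-\}}\mathrm dX-\int\mathbf 1_{\{X_-<Y_-\}}\mathrm dY
\]
is nondecreasing. By induction, $\bar\Psi_t=\max_{\vartheta\in\cM}\Psi^\vartheta_{t+}$ satisfies
\[
\mathrm d\bar\Psi=(Z^{\vartheta_t})^\top(\mathrm dw-\Phi\vartheta_t\,\mathrm dt)+\mathrm d\bar A
\]
with $\bar A$ nondecreasing. Its jumps are upward. It\^o's formula for $-\kappa\log\bar\Psi$ gives \eqref{eq:dV}.

\textbf{Step 4: comparison.}
Apply \eqref{eq:holder} to the expectation in \eqref{eq:psi}, with $\rho=|\theta-\vartheta|$, and take infima over the control. This gives \eqref{eq:lip} for the costs-to-go $-\kappa\log\psi$. Adding the common accumulated cost $m\ge0$ preserves the inequality, because $s\mapsto\sqrt{2m+s^2}$ is $1$-Lipschitz. So does passing to right limits. \hfill$\square$

\section{Proof of Theorem \ref{thm:game}}\label{app:game}
\textbf{Finiteness.}
By \eqref{eq:lip}, it suffices to consider the parameter $0$, for which $P_0=P$. Let $p^\star=\inf_\nu P(L<\infty)$. Clearly $\psi_0(0,x_0)\le p^\star$. If $p^\star>0$, choose a ball that the state leaves with probability at most $p^\star/2$, for every $\nu$. On successful paths inside this ball, $L$ is bounded by a constant. Hence $\psi_0(0,x_0)>0$.

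\textbf{Part (ii).}
For $m>V^\cM_{0-}$, let $\tau_m$ be the first $t\le T$ at which $V_t^\cM\ge m$ or $\int_0^t|u|^2\mathrm ds\ge m$, and let $\tau_m=\infty$ if there is none. Girsanov's theorem gives a law $Q_m$ for the input $u\mathbf 1_{\{t\le\tau_m\}}$. Since $V^\cM$ has no upward jumps, \eqref{eq:dV} holds up to $\tau_m\wedge T$. Substituting \eqref{eq:pursuer} and using $1/\kappa+1/\gamma^2=1$ gives \eqref{eq:dH} on that interval. Moreover,
\[
-\int_0^tu^\top r\,\mathrm ds\le\frac18\int_0^t|u|^2\mathrm ds+2\|r\|^2,\qquad
-\int_0^tu^\top\mathrm dB\le\frac18\int_0^t|u|^2\mathrm ds+4\sY ,
\]
with $\sY$ as in \eqref{eq:energy}. Since $H_t-\frac14\int_0^t|u|^2\mathrm ds\ge\frac12H_t$, we obtain \eqref{eq:energy} up to $\tau_m\wedge T$.

On $\{\tau_m\le T\}$ we have $H_{\tau_m}\ge m/2$. As $\|r\|$ is bounded, \eqref{eq:tail} implies $Q_m(\tau_m\le T)\to0$. For $m'\ge m$, the laws $Q_{m'}$ and $Q_m$ agree on $\{\tau_m=\infty\}$. So they converge in total variation to a probability $Q\ll P$, and $Q(\tau_m=\infty)\to1$. It follows that $Q$ is a closed-loop law, that \eqref{eq:dH} and \eqref{eq:energy} hold on $[0,T]$, and that $L=V_T^\cM<\infty$ almost surely.

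\textbf{Part (i), upper bound.}
By \eqref{eq:energy}, $\E\|u\|^2<\infty$. For $\gamma<\infty$, taking expectations in \eqref{eq:dH} gives
\begin{equation}\label{eq:square}
\E\big[L+\tfrac12\|u\|^2\big]\le V^\cM_{0-}+\tfrac{\gamma^2}2\E\big[\|r\|^2-\|h\|^2\big],\qquad h=r+u/\gamma^2 .
\end{equation}
For $\cM=\{\theta\}$ we have $r=d$, so $J\le V_\theta$. For $\gamma=\infty$ we have $r=0$, and \eqref{eq:dH} gives the same conclusion.

\textbf{Part (i), lower bound.}
Fix $\nu$ and $n\ge1$. Let
\[
v_t=-\kappa\log\E_\theta\big[e^{-(L\wedge n)/\kappa}\mid\mathcal F_t\big]\in[0,n].
\]
By martingale representation, $\mathrm dv=\frac1{2\kappa}|a|^2\mathrm dt-a^\top(\mathrm dw-\Phi\theta\,\mathrm dt)$ for some process $a$. Let $\tau$ be the minimum of $T$ and the time at which $\int|a|^2\mathrm dt$ reaches $m$. Let the opponent use $\nu$ and $d=-\gamma^{-2}a\mathbf 1_{\{t\le\tau\}}$.

Consider any pursuer strategy with $J<\infty$, and put $D=\E\int_0^\tau|u-a|^2\mathrm dt$. Before $\tau$, the drift of $v$ is
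\[
-\tfrac1{2\kappa}|a|^2-a^\top(u-a)\le-\tfrac1{4\kappa}|a|^2+\kappa|u-a|^2 .
\]
Hence $m\,Q(\tau<T)\le4\kappa(n+\kappa D)$. Adding $\frac12|u|^2-\frac1{2\gamma^2}|a|^2$ to the drift gives exactly $\frac12|u-a|^2$. Since $L\ge v_\tau-n\mathbf 1_{\{\tau<T\}}$,
\[
J\ge v_0+\tfrac12D-\frac{4\kappa n(n+\kappa D)}m\ge v_0-\frac{4\kappa n^2}m\qquad\text{for }m\ge8\kappa^2n .
\]
The pair $(\nu,d)$ does not depend on the pursuer's strategy, and $\sup_{\nu,n}v_0=V_\theta$. Thus $\sup\inf J\ge V_\theta$, also when $V_\theta=\infty$. \hfill$\square$

\section{Proof of Theorem \ref{thm:robust}}\label{app:robust}
\textbf{Part (i).}
Fix $\pi$ and $\eta>0$. By Theorem \ref{thm:game}(i), some pair $(\nu,\bar d)$ guarantees at least $V_{\pi,\gamma^2}-\eta$ in the averaged game with $\lambda=\gamma^2$, against every pursuer strategy. When the true parameter is $\vartheta$, let the opponent use $\nu$ and $d=\bar d-\delta_\vartheta$ in every episode.

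Then $\Phi\vartheta+d=\Phi\bar\theta+\bar d$, so the law of the whole play does not depend on $\vartheta$. Also,
\[
\sum_\vartheta\pi(\vartheta)\|\bar d-\delta_\vartheta\|^2=\|\bar d\|^2+U .
\]
The $\pi$-average of $J_k$ is therefore the index of the averaged game, and is at least $V_{\pi,\gamma^2}-\eta$. So for some $\vartheta$, the regret is at least $K[V_{\pi,\gamma^2}-\eta-\sum_{\vartheta'}\pi(\vartheta')V_{\vartheta'}]$. Let $\eta\to0$ and take the supremum over $\pi$.

\textbf{Part (ii).}
Success follows from Theorem \ref{thm:game}(ii). Below, $c,c_1$ depend only on $(\gamma,S,\bar V)$, and $\lambda=(1-\varepsilon)\gamma^2$. In Steps 1 and 2 we fix an episode, condition on the earlier ones, and drop the index $k$. The formula for $s(\vartheta)$ is used for all $\vartheta\in\mathbb R^q$.

\textbf{Step 1: the cost of one episode.}
Put $r=d+\Phi(\theta-\bar\theta)$ and $h=r+u/\gamma^2$. Applying \eqref{eq:square} to the averaged game gives
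\begin{equation}\label{eq:Jk}
J\le V_{\pi,\lambda}+\tfrac\lambda2\E U+\tfrac{\gamma^2}2\E\big[\|r\|^2-\|d\|^2-\|h\|^2\big].
\end{equation}
With the constant added to make its cost nonnegative, the averaged game has value at most $\bar V+\gamma^2S^2/2$. Substitute $r=h-u/\gamma^2$ in \eqref{eq:dH} and use $H_T\ge\frac12\|u\|^2$. With $\sY=\sY(-\frac1{4\kappa}\int u^\top\mathrm dB)$, this gives
\begin{align*}
\tfrac1{2\kappa}\|u\|^2&\le\bar V+\tfrac{\gamma^2S^2}2-(u,h)-\int_0^Tu^\top\mathrm dB\\
&\le\bar V+\tfrac{\gamma^2S^2}2+\tfrac1{4\kappa}\|u\|^2+2\kappa\|h\|^2+4\kappa\sY .
\end{align*}
Since $\|r\|\le\|h\|+\|u\|$, we conclude that
\begin{equation}\label{eq:r}
\|r\|^2\le c_1\big(1+\|h\|^2+\sY\big).
\end{equation}
Set $c_0=\max\{2c_1,\,64c_1^2S^2,\,1+S^2\}$ and $\varrho^2=c_0(1+\log K)$. Then $2\alpha\varrho^2=\varepsilon/4$.

\textbf{Step 2: the change of the weights.}
We claim that
\begin{equation}\label{eq:Xi}
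\Xi:=\frac1\alpha\log\sum_\vartheta\pi(\vartheta)e^{\alpha(s(\vartheta)-s(\bar\theta))}
\quad\text{satisfies}\quad
\E\,\Xi\le-\frac{1-\varepsilon}2\E U+\frac14\E\|h\|^2+\frac1K .
\end{equation}
We have $s(\vartheta)-s(\bar\theta)=(\delta_\vartheta,r)+\int\delta_\vartheta^\top\mathrm dB-\frac12\|\delta_\vartheta\|^2$. By the Cauchy--Schwarz inequality, $\Xi\le\Xi_1+\Xi_2$, where
\[
\Xi_1=\frac1{2\alpha}\log\sum_\vartheta\pi(\vartheta)e^{2\alpha(\delta_\vartheta,r)},\qquad
\Xi_2=\frac1{2\alpha}\log\sum_\vartheta\pi(\vartheta)N^\vartheta_T,
\]
and $N_t^\vartheta=\exp\big(2\alpha\int_0^t\delta_\vartheta^\top\mathrm dB-\alpha\int_0^t|\delta_\vartheta|^2\mathrm ds\big)$.

Suppose first that $\|r\|\le\varrho$. Since $\|\delta_\vartheta\|\le S\le\varrho$, the exponents in $\Xi_1$ have modulus at most one. Their $\pi$-mean is zero. The inequality $e^s\le1+s+s^2$ then gives $\Xi_1\le2\alpha\varrho^2U=\varepsilon U/4$. If instead $\|r\|>\varrho$, then \eqref{eq:r} and the choice of $c_0$ give
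\[
\Xi_1\le S\|r\|\le\frac{\|r\|^2}{8c_1}\le\frac{\|r\|^2-\varrho^2/2}{4c_1}\le\frac14\big(\|h\|^2+\sY-\log K\big).
\]
By \eqref{eq:tail}, $\E\,\Xi_1\le\frac\varepsilon4\E U+\frac14\E\|h\|^2+\frac1{4K}$.

For $\Xi_2$, the inequality $\log s\le s-1$ and It\^o's formula give
\[
\E\,\Xi_2\le-\frac{1-2\alpha}2\sum_\vartheta\pi(\vartheta)\,\E\int_0^TN_t^\vartheta|\delta_\vartheta|^2\mathrm dt .
\]
With $\sY_\vartheta=\sY(-\int\delta_\vartheta^\top\mathrm dB)$,
\[
N_t^\vartheta\ge1+\log N_t^\vartheta\ge1-2\alpha(S^2+\log K)-2\alpha(\sY_\vartheta-\log K)^+ .
\]
Since $2\alpha(1+S^2+\log K)\le\varepsilon/4$, we obtain $\E\,\Xi_2\le-\frac12(1-\frac\varepsilon4)\E U+\frac1{8K}$. Adding the two bounds proves \eqref{eq:Xi}.

\textbf{Step 3: summation.}
Define
\[
W_k=\frac1\alpha\log\sum_{\vartheta\in\Theta_K}\exp\Big(\alpha\Big[\sum_{j\le k}s_j(\vartheta)-kV_\vartheta/\gamma^2\Big]\Big).
\]
By the definition of $\pi_k$ and Jensen's inequality,
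\begin{align*}
W_k-W_{k-1}&=s_k(\bar\theta_k)+\Xi_k-\frac1\alpha\log\sum_\vartheta\pi_k(\vartheta)e^{\alpha V_\vartheta/\gamma^2}\\
&\le s_k(\bar\theta_k)+\Xi_k-\frac1{\gamma^2}\sum_\vartheta\pi_k(\vartheta)V_\vartheta .
\end{align*}
For any $\vartheta$ chosen before episode $k$,
\begin{equation}\label{eq:score}
\E[s_k(\vartheta)-s_k(\theta)]=\tfrac12\E\big[\|d_k\|^2-\|d_k+\Phi(\theta-\vartheta)\|^2\big].
\end{equation}
Use this with $\vartheta=\bar\theta_k$, and combine it with \eqref{eq:Delta}, \eqref{eq:Jk} and \eqref{eq:Xi}. The terms in $U$, $r$ and $d$ cancel, leaving
\begin{equation}\label{eq:step}
J_k+\gamma^2\E[W_k-W_{k-1}-s_k(\theta)]\le\Delta(\lambda)-\tfrac{\gamma^2}4\E\|h_k\|^2+\tfrac{\gamma^2}K .
\end{equation}

Choose $\theta^\circ\in\Theta_K$ within $S/K$ of $\theta$. We have $\|d_k\|\le\|r_k\|+S$ and $S\|r_k\|\le\|r_k\|^2/(4c_1)+c_1S^2$. So \eqref{eq:score} and \eqref{eq:r} give
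\[
\E[s_k(\theta)-s_k(\theta^\circ)]\le\frac SK\big(\E\|r_k\|+2S\big)\le\frac14\E\|h_k\|^2+\frac cK .
\]
Sum \eqref{eq:step} over $k$ and use $W_K\ge\sum_ks_k(\theta^\circ)-KV_{\theta^\circ}/\gamma^2$. This yields
\[
\sum_kJ_k-KV_{\theta^\circ}\le K\Delta(\lambda)+\gamma^2W_0+c .
\]
Finally, $W_0\le q\log(3K)/\alpha$, and $K|V_\theta-V_{\theta^\circ}|\le c$ by \eqref{eq:lip}. This proves (ii).

\textbf{Part (iii).}
For the first claim, take $\varepsilon=\min\{1,K^{-1/2}\log(3K)\}$ and use the Lipschitz continuity of $\Delta$. If $\lambda^\star<\gamma^2$, fix $\varepsilon$ with $(1-\varepsilon)\gamma^2>\lambda^\star$. If $\lambda^\star>\gamma^2$, then $\Delta(\gamma^2)>0$. \hfill$\square$

\section{Proof of Proposition \ref{prop:size}}\label{app:size}
Let $F=e^{-L/\kappa}\in[0,1]$. Suppose that, for all $\pi$ and $\nu$,
\begin{equation}\label{eq:suff}
\sum_\vartheta\pi(\vartheta)\E_\vartheta F\le\E_{\bar\theta}\Big[F\Big(1+\frac\lambda{2\kappa}U\Big)\Big]+\eta .
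\end{equation}
Using $1+s\le e^s$ and taking infima over $\nu$, we get $\sum_\vartheta\pi(\vartheta)e^{-V_\vartheta/\kappa}\le e^{-V_{\pi,\lambda}/\kappa}+\eta$. Jensen's inequality and $V_{\pi,\lambda}\le\bar V$ then give $\Delta(\lambda)\le\kappa\eta e^{\bar V/\kappa}$. It remains to establish \eqref{eq:suff}.

\textbf{Part (i).}
For each $\vartheta$, put $M=\int_0^T\delta_\vartheta^\top(\mathrm dw-\Phi\bar\theta\,\mathrm dt)$ and $D=e^{M-\|\delta_\vartheta\|^2/2}-1-M$. The $\pi$-mean of $M$ is zero, so
\[
\sum_\vartheta\pi(\vartheta)\E_\vartheta F-\E_{\bar\theta}F=\sum_\vartheta\pi(\vartheta)\E_{\bar\theta}[FD].
\]
Let $s=\log(\lambda/\kappa)/(S+2)$ and $\tau=e^{-s^2/2}$. On the event $\{M^2\le s^2(\|\delta_\vartheta\|^2+\tau)\}$ we have $|M|\le s(S+1)$. Since $s^2\le e^s$, on that event
\[
D\le\tfrac12M^2e^{|M|}\le\frac\lambda{2\kappa}\big(\|\delta_\vartheta\|^2+\tau\big).
\]
By \eqref{eq:mix}, the complementary event has probability at most $(1+S)e^{-s^2/4}$. Also, $\E_{\bar\theta}D^2$ is bounded in terms of $S$. By the Cauchy--Schwarz inequality, \eqref{eq:suff} holds with
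\[
\eta=\tfrac12e^{s(S+2)-s^2/2}+c'_Se^{-s^2/8}\le c_Se^{-s^2/8}.
\]
This is the stated bound. By \eqref{eq:psi}, $\bar V/\kappa$ is at most its value for $\kappa=1$. Together with $\gamma^2/\kappa=\gamma^2-1$, this gives the decay in $\gamma$.

\textbf{Part (ii).}
For a vector $v$, let $M=\int_0^T(\Phi v)^\top(\mathrm dw-\Phi\vartheta\,\mathrm dt)$. The second derivative of $\vartheta\mapsto\E_\vartheta F$ in the direction $v$ is
\[
\E_\vartheta\big[F(M^2-\|\Phi v\|^2)\big]\le\E_\vartheta M^2\le|v|^2 .
\]
Hence the left side of \eqref{eq:suff} is at most $\E_{\bar\theta}F+\frac12\sum_\vartheta\pi(\vartheta)|\vartheta-\bar\theta|^2$. Since $F\ge e^{-L}$, we also have $\E_{\bar\theta}[FU]\ge\mu\sum_\vartheta\pi(\vartheta)|\vartheta-\bar\theta|^2$. So \eqref{eq:suff} holds with $\eta=0$ and $\lambda=\kappa/\mu$. Finally, $\kappa/\mu<\gamma^2$ is equivalent to $\gamma^2>1+1/\mu$. \hfill$\square$

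\section{Proof of Theorem \ref{thm:clean}}\label{app:clean}
Success follows from Theorem \ref{thm:game}(ii). For the regret bound, $\kappa=1$ and $d=0$.

\textbf{Step 1: the loss in one episode is of second order.}
Let $u=u^\cM$ with $\cM\subset\Theta$ finite, let $\rho$ be the distance from $\theta$ to $\cM$, and let $r=\Phi(\theta-\vartheta_t)$. We claim that for every $\nu$,
\begin{equation}\label{eq:second}
J-V_\theta\le2\,\E\big[H_T^*(\rho^2+\|r\|^2)\big].
\end{equation}
By \eqref{eq:lip} and \eqref{eq:energy}, $V^\theta$ is bounded on almost every closed-loop path. Write $a=a^\theta$. Equation \eqref{eq:dV} for the single model $\theta$ becomes
\begin{equation}\label{eq:true}
\mathrm dV^\theta+\tfrac12|u|^2\mathrm dt=\tfrac12|u-a|^2\mathrm dt-a^\top\mathrm dB-\mathrm dA^\theta .
\end{equation}
Applying \eqref{eq:lip} to a nearest model gives $\sqrt{2V^\theta}\ge\sqrt{2V^\cM}-\rho$, and hence $V^\theta\ge V^\cM-\rho\sqrt{2V^\cM}$. Therefore
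\[
X_t=V^\theta_t-V^\cM_t+\rho\sqrt{2H_t^*}+\int_0^t|u^\top r|\,\mathrm ds\ge0 .
\]
Subtracting \eqref{eq:dH} from \eqref{eq:true} shows that
\[
\mathrm dX=\tfrac12|u-a|^2\mathrm dt+(u-a)^\top\mathrm dB-\mathrm dA^\theta+\mathrm dA',
\]
where $A'=A^\cM+\rho\sqrt{2H^*}+\int(u^\top r+|u^\top r|)\,\mathrm dt$ is nondecreasing.

Let $\phi(s)=s-1+e^{-s}$. On $[0,\infty)$,
\[
0\le\phi'\le1,\qquad\phi'+\phi''=1,\qquad0\le\phi(s)\le\min\{s,s^2/2\}.
\]
It\^o's formula gives
\[
\mathrm d\phi(X)\ge\tfrac12|u-a|^2\mathrm dt-\mathrm dA^\theta+\phi'(X_-)(u-a)^\top\mathrm dB .
\]
This holds at jumps too, since $\phi$ is nondecreasing and $1$-Lipschitz on $[0,\infty)$. Comparing with \eqref{eq:true}, the process
\[
V_t^\theta+\tfrac12\int_0^t|u|^2\mathrm ds-\phi(X_t)
\]
is at most $V_\theta$ plus a local martingale starting at zero. Since $\phi(X)\le X$ and $\rho,\|r\|\le S$, the process is at least $-2S\sqrt{2H_T^*}$, which is integrable. By Fatou's lemma, the local martingale has nonpositive mean. Hence $J\le V_\theta+\frac12\E X_T^2$. Finally, $V_T^\theta=V_T^\cM=L$ gives $X_T\le\sqrt{2H_T^*}(\rho+\|r\|)$, and \eqref{eq:second} follows.

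\textbf{Step 2: summation.}
Let $M_k$ be the sum of $\int\Phi^\top\mathrm dB$ over the episodes before $k$. Then $\hat\theta_k-\theta=\Gamma_k^{-1}(\theta_0-\theta+M_k)$ and $I\preceq\Gamma_k\preceq KI$. By \eqref{eq:mix}, the event
\[
\mathcal G_k=\big\{|\hat\theta_k-\theta|_{\Gamma_k}\le\beta-S\big\}
\]
has probability at least $1-1/K$. It is determined before episode $k$. On $\mathcal G_k$, a net point within $S/K$ of $\theta$ belongs to $\cM_k$, and every $\vartheta\in\cM_k$ satisfies $|\vartheta-\theta|_{\Gamma_k}\le2\beta$. Thus
\[
\rho_k\le S/K,\qquad\|r_k\|^2\le4\beta^2\tr(\Gamma_k^{-1}G_k)\qquad\text{on }\mathcal G_k .
\]
Each trace is at most one, so
\[
\sum_k\tr(\Gamma_k^{-1}G_k)\le2\sum_k\log\det(I+\Gamma_k^{-1}G_k)=2\log\det\Gamma_{K+1}\le2q\log(K+1).
\]
Outside $\mathcal G_k$ we use $\rho_k^2+\|r_k\|^2\le2S^2$.

By \eqref{eq:energy}, in episode $k$ we have $H_T^*\le2\bar V+4S^2+8\sY_k$, where $\sY_k$ satisfies \eqref{eq:tail} conditionally on the earlier episodes. In particular, $\E\max_k\sY_k\le1+\log K$. Summing \eqref{eq:second} gives
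\[
\Reg_K\le2\big(2\bar V+4S^2+8+8\log K\big)\Big(\frac{S^2}K+8\beta^2q\log(K+1)\Big)+4S^2\big(2\bar V+4S^2+8\big).
\]
Substituting $\beta$ completes the proof. \hfill$\square$

\end{document}
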